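# A Short Proof of the Norm Bound for Degree-Normalized Simplicial Complex Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—The analysis of the Simplicial Complex Neural (SCN) network of Wu et al. rests on the bound $\|\mathbf B\|_2\le s$, where $\mathbf B$ is the filter of the network and $s$ is the highest order of a simplex. The existing proof estimates the blocks of $\mathbf B$ separately and then reassembles them. We instead factor the whole filter through the incident pairs of simplices, after which the bound follows from two sums of squares and an average. It holds for unit weights, and for all positive weights when each block row is normalized by its own weighted degrees. The published formulas reuse one normalization for both directions of propagation. Read literally with arbitrary weights, they do not satisfy the bound. For that reading and weights in $[1/K,M]$ with $K,M\ge1$, the same proof gives $KMs$, which is the best bound independent of the trade-off parameter. We also include the standard derivation of the generalization bound for one layer with a smooth Lipschitz activation and a bounded, smooth Lipschitz loss.**

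***Index Terms*—Generalization error, incidence matrices, matrix factorization, simplicial complex, spectral norm.**

## I. Introduction

Neural networks on graphs and hypergraphs propagate features through a filter matrix, and the norm of this matrix controls their stability guarantees [2], [3]. In [1], Wu et al. introduced the SCN network, whose filter $\mathbf B$ couples simplices of all orders $0,\ldots,s$. Their main theorem [1, Theorem 1] is the estimate $\|\mathbf B\|_2\le s$. It is what keeps the size of the complex from entering their generalization bound through the filter.

The proof in [1] treats messages within an order and messages between orders separately. However, both kinds travel along the same routes. For example, a node A receives two messages from an edge AB: the value stored on AB, and an average of the scaled values at A and B. Both arrive through the pair (A, AB) with a common scaling factor. This suggests using incident pairs as coordinates. In these coordinates, the filter is composed of maps that only copy, scale, average, and collect values, and their norms can be read off directly.

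This paper contributes the following.

- We prove $\|\mathbf B\|_2\le s$ from one factorization, without auxiliary lemmas or eigenvalues, whenever the normalizing factors are at least the corresponding degrees. This covers the filter of [1] with unit weights, and all positive weights under the row-wise normalization of Section III-C.
- We show that some such qualification is unavoidable: with the formulas of [1] taken literally, the bound fails on a single weighted edge. For those formulas and weights in $[1/K,M]$, $K,M\ge1$, we prove $\|\mathbf B\|_2\le KMs$.
- Under the degree condition of the first item, the factorization also gives $\|\mathbf B\|_2\le\alpha s+(1-\alpha)\sqrt{3s}$, where $\alpha\in(0,1)$ is the trade-off parameter. This improves on $s$ when $s\ge4$.

Section II discusses earlier work, and Section III defines the filter. Section IV contains the proofs, with the entire proof of the main theorem in Section IV-B. Section V gives extremal examples, and Section VI concludes.

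## II. Related Work

### A. Filter Bounds and Stability

Zhou et al. [4] introduced a positive semi-definite normalized hypergraph Laplacian. Its semi-definiteness amounts to a norm bound for one normalized incidence matrix. In [3], Ng et al. estimated the two-term filter of a hypergraph collaborative network with unit weights.

The closest work is [1], which contains the only earlier proof of the SCN bound known to us. It bounds the diagonal blocks through a similarity transformation, the spectral radius, and the $\infty$-norm. It then bounds the off-diagonal blocks through singular values. Finally, it splits $\mathbf B$ into two parts and controls the off-diagonal part by a Cauchy–Schwarz computation. Quoting [4] would shorten the first stage but leave the other two. Our proof uses none of these stages and does not rely on [4].

The passage from a filter bound to a generalization bound follows Bousquet and Elisseeff [5] and Hardt et al. [6]. It was carried out for graphs in [2] and for hypergraphs in [3]. Section IV-D is a condensed form of this argument, and we claim no new idea there.

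### B. Operators on Incident Pairs

Passing to incident pairs is a known device. Szegedy [7] expressed the discriminant matrix of a bipartite walk through inner products of two orthonormal families indexed by the two sides. The line expansion of Yang et al. [8] copies hypergraph features to vertex–hyperedge pairs and later collects them. More recently, Andreotti and Mulas [9] factored a non-backtracking operator through the incidences of a hypergraph. We borrow the viewpoint of [7], [8]. What we add is the identity (7), which handles all orders and both kinds of SCN messages at once.

## III. Methodology

This section fixes the notation, defines the filter, and compares the definition with that of [1].

### A. Notations

Let $\mathcal S$ be a finite simplicial complex of highest order $s\ge1$, and let $\mathcal S_p$ be its set of $p$-simplices. We write $a\sim b$, and call $a$ and $b$ *incident*, if one is a proper face of the other. Throughout, $a$ and $a'$ have order $p$, and $b$ has order $q\ne p$.

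The set of $q$-simplices incident to $a$ is $N_q(a)$. The 0–1 incidence matrix with rows $\mathcal S_p$ and columns $\mathcal S_q$ is $\mathbf A_{p,q}$. Every simplex $b$ has a weight $w_b>0$. We put $\mathbf W_q=\operatorname{diag}(w_b)_{b\in\mathcal S_q}$ and $w(N)=\sum_{b\in N}w_b$. The symbol $\|\cdot\|_2$ denotes the Euclidean norm and its operator norm.

### B. The Simplicial Complex Filter

For each ordered pair $p\ne q$, take positive diagonal matrices
$$\mathbf D_{p,q}=\operatorname{diag}(d_q(a))_{a\in\mathcal S_p},\qquad \mathbf E_{p,q}=\operatorname{diag}(e_p(b))_{b\in\mathcal S_q},$$
and let $\widehat{\mathbf A}_{p,q}=\mathbf D_{p,q}^{-1/2}\mathbf A_{p,q}\mathbf E_{p,q}^{-1/2}$. For $\alpha\in(0,1)$, the filter $\mathbf B$ has the blocks
$$\mathbf B_{pp}=\alpha\sum_{q\ne p}\widehat{\mathbf A}_{p,q}\mathbf W_q\widehat{\mathbf A}_{p,q}^\top,\qquad \mathbf B_{pq}=(1-\alpha)\widehat{\mathbf A}_{p,q}\mathbf W_q^{1/2}\mathbf E_{p,q}^{-1/2}.\tag{1}$$
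A layer computes $\sigma(\mathbf B\mathbf X\mathbf Q)$. Here $\mathbf X$ is the block diagonal feature matrix, $\mathbf Q$ is trainable, and $\sigma$ acts entrywise.

### C. Relationship to the Published Normalization

For $p<q$, the normalizing factors in [1] are the weighted and unweighted degrees
$$d_q(a)=w(N_q(a)),\qquad e_p(b)=|N_p(b)|.\tag{2}$$
Here and in (3), a zero is replaced by one. Thus $\mathbf D_{p,q}$ and $\mathbf E_{p,q}$ are the matrices called $\mathbf Z_{p,q}$ and $\mathbf Z_{q,p}$ in [1]. There are two ways to treat $p>q$.

- *Row-wise normalization* uses (2) for $p>q$ as well. Each block row is then normalized by the weights that occur in it.
- *Transposed normalization* reuses the matrices of the opposite direction, so that
$$d_q(a)=|N_q(a)|,\qquad e_p(b)=w(N_p(b))\qquad(p>q).\tag{3}$$
This is the literal content of [1, Eqs. (16)–(18)].

The two coincide for unit weights, the default in [1]. Our hypothesis is
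$$d_q(a)\ge w(N_q(a)),\qquad e_p(b)\ge|N_p(b)|\qquad\text{for all }p\ne q,\ a\in\mathcal S_p,\ b\in\mathcal S_q.\tag{4}$$
It says that $\mathbf D_{p,q}^{-1}\mathbf A_{p,q}\mathbf W_q$ and $\mathbf E_{p,q}^{-1}\mathbf A_{p,q}^\top$ have row sums at most one. These are precisely the two estimates used in the proof of [1, Lemma 1], where they are checked for $p<q$ and the other direction is left as analogous. Hence (4) includes every case to which that argument applies.

## IV. Theoretical Analysis

We first state and prove the filter bound. We then draw two further bounds from the same proof, and finally turn to the generalization gap.

### A. A Bound of the Filter

*Theorem 1:* Let $s\ge1$ and $\alpha\in(0,1)$. If (4) holds, then
$$\|\mathbf B\|_2\le s.$$
In particular, this is true for all positive weights under the row-wise normalization, and for unit weights under either normalization.

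### B. Proof of Theorem 1

For $a\sim b$, put $u_{ab}=\sqrt{w_b/d_q(a)}$. The $(a,b)$ entry of $\widehat{\mathbf A}_{p,q}\mathbf W_q^{1/2}$ is then $u_{ab}/\sqrt{e_p(b)}$, so (1) reads
$$(\mathbf B\mathbf x)_a=\sum_{b\sim a}\frac{u_{ab}}{e_p(b)}\Big(\alpha\sum_{a'\in N_p(b)}u_{a'b}\,x_{a'}+(1-\alpha)\,x_b\Big).\tag{5}$$
For $\mathbf x$ indexed by simplices and $\mathbf f$ indexed by ordered incident pairs $(a,b)$, define
$$(\mathbf U\mathbf x)_{ab}=u_{ab}\,x_a,\qquad(\mathbf V\mathbf x)_{ab}=\frac{x_b}{e_p(b)},\qquad(\mathbf P\mathbf f)_{ab}=\frac1{e_p(b)}\sum_{a'\in N_p(b)}f_{a'b}.\tag{6}$$
Since $(\mathbf U^\top\mathbf f)_a=\sum_{b\sim a}u_{ab}f_{ab}$, equation (5) says that
$$\mathbf B=\mathbf U^\top\big(\alpha\,\mathbf P\mathbf U+(1-\alpha)\mathbf V\big).\tag{7}$$

On each group of pairs with the same $b$ and $p$, the map $\mathbf P$ replaces the entries by their mean, which is an orthogonal projection. It then multiplies them by $|N_p(b)|/e_p(b)\le1$. Hence $\|\mathbf P\|_2\le1$. Next,
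$$\|\mathbf U\mathbf x\|_2^2=\sum_{a\in\mathcal S}x_a^2\sum_{q\ne p}\frac{w(N_q(a))}{d_q(a)},\qquad\|\mathbf V\mathbf x\|_2^2=\sum_{b\in\mathcal S}x_b^2\sum_{p\ne q}\frac{|N_p(b)|}{e_p(b)^2}.\tag{8}$$
Each inner sum has $s$ terms. Every term is at most one, by (4) and $|N_p(b)|\le|N_p(b)|^2$. Thus $\|\mathbf U\|_2,\|\mathbf V\|_2\le\sqrt s$, and (7) gives
$$\|\mathbf B\|_2\le\sqrt s\,\big(\alpha\sqrt s+(1-\alpha)\sqrt s\big)=s.\qquad\blacksquare$$

### C. Two Consequences of the Factorization

The identities (7) and (8) hold for all positive normalizing factors. They therefore also apply to the literal formulas of [1] with arbitrary weights.

*Corollary 1:* Let all weights lie in $[1/K,M]$, where $K,M\ge1$. Under the transposed normalization,
$$\|\mathbf B\|_2\le KMs.$$

*Proof:* By (2) and (3), we have $w(N_q(a))\le M d_q(a)$ and $|N_p(b)|\le Ke_p(b)$ for all $p\ne q$. The preceding proof now gives $\|\mathbf P\|_2\le K$, $\|\mathbf U\|_2\le\sqrt{Ms}$, and $\|\mathbf V\|_2\le K\sqrt s\le K\sqrt{Ms}$. Substituting in (7) proves the claim. $\blacksquare$

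So far we have not used that a complex contains all faces of its simplices. This property improves the estimate for $\mathbf V$.

*Corollary 2:* If (4) holds, then
$$\|\mathbf B\|_2\le\alpha s+(1-\alpha)\sqrt{3s}.$$

*Proof:* By (7), it suffices to show $\|\mathbf V\|_2^2\le3$. By (4) and (8), this follows if, for each $b$, the numbers $1/|N_p(b)|$ with $N_p(b)\ne\emptyset$ sum to at most $3$. Let $r\ge q$ be the highest order of a simplex containing $b$. Only orders $p\le r$ contribute, and we divide them into three ranges.

- For each of the $q$ orders $p<q$, we have $|N_p(b)|=\binom{q+1}{p+1}\ge q+1$.
- For $q<p<r$, counting inside one $r$-simplex containing $b$ gives $|N_p(b)|\ge\binom{r-q}{p-q}\ge r-q$. There are at most $r-q$ such orders.
- If $r>q$, the order $p=r$ gives a single term.

Each range contributes at most one. $\blacksquare$

### D. A Bound of the Generalization Gap

For the proof of [1, Theorem 2], the reader is referred there to an adaptation of [3]. We write the argument out, under regularity assumptions as in [3].

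The activation $\sigma$ is differentiable, $|\sigma'|\le\alpha_\sigma$, and $\sigma'$ is $\nu_\sigma$-Lipschitz. On a box containing all possible output vectors, each loss $\ell(\cdot,y)$ is differentiable with values in $[0,\gamma_\ell]$. Its gradient has norm at most $\alpha_\ell$ and is $\nu_\ell$-Lipschitz. All these constants are positive.

Fix $\mathbf B$ and $\mathbf X$. A sample $z=(a,y)$ is a simplex with a label. Its loss is $f_z(\mathbf Q)=\ell(\sigma(\mathbf Q^\top\mathbf v_a),y)$, where $\mathbf v_a^\top$ is row $a$ of $\mathbf B\mathbf X$. Let $\mathsf T=(z_1,\ldots,z_m)$ consist of i.i.d. samples. From a fixed $\mathbf Q^{(0)}$ and with a learning rate $\eta>0$, stochastic gradient descent computes
$$\mathbf Q^{(t)}=\mathbf Q^{(t-1)}-\eta\nabla f_{z_{i_t}}(\mathbf Q^{(t-1)}),\qquad t=1,\ldots,T.$$
The indices $\mathsf A=(i_1,\ldots,i_T)$ are uniform on $\{1,\ldots,m\}$ and independent of one another and of $\mathsf T$. With $F(\mathsf T,z)=\mathbb E_{\mathsf A}f_z(\mathbf Q^{(T)})$ and $z$ a fresh sample, the generalization gap is
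$$G(\mathsf T)=\mathbb E_zF(\mathsf T,z)-\frac1m\sum_{i=1}^mF(\mathsf T,z_i).\tag{9}$$

*Theorem 2 ([1, Theorem 2]):* Under these assumptions, put $g=\|\mathbf B\|_2\|\mathbf X\|_2$, $c=\alpha_\ell\nu_\sigma+\nu_\ell\alpha_\sigma^2$, and
$$\kappa=\frac{2\alpha_\ell^2\alpha_\sigma^2}{c}\big[(1+\eta cg^2)^T-1\big].$$
For each $0<\delta<1$, with probability at least $1-\delta$,
$$G(\mathsf T)\le\frac\kappa m+(2\kappa+\gamma_\ell)\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

*Proof:* The gradient of $\mathbf h\mapsto\ell(\sigma(\mathbf h),y)$ is the entrywise product of $\sigma'(\mathbf h)$ and $\nabla\ell(\sigma(\mathbf h),y)$. It has norm at most $\alpha_\ell\alpha_\sigma$, and changing one factor at a time shows that it is $c$-Lipschitz. Since $\|\mathbf v_a\|_2\le g$, the gradient $\nabla f_z$ is bounded by $L=\alpha_\ell\alpha_\sigma g$ and is $cg^2$-Lipschitz in the Frobenius norm.

Run the algorithm with the same indices on two training sets that differ in one position. Let $\Delta_t$ be the expected Frobenius distance between the iterates. Each step selects the differing position with probability $1/m$, so
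$$\Delta_0=0,\qquad\Delta_t\le(1+\eta cg^2)\Delta_{t-1}+\frac{2\eta L}{m}.$$
Consequently, for every $z$, replacing one training sample changes $F(\mathsf T,z)$ by at most
$$L\Delta_T\le\frac{2\eta L^2}m\sum_{t=0}^{T-1}(1+\eta cg^2)^t=\frac\kappa m.\tag{10}$$

Let $\mathsf T^i$ be $\mathsf T$ with $z_i$ replaced by the fresh sample $z$. Exchanging $z_i$ and $z$ gives $\mathbb EF(\mathsf T,z_i)=\mathbb EF(\mathsf T^i,z)$, so $\mathbb EG\le\kappa/m$ by (10). Moreover, replacing one sample changes the first term of (9) by at most $\kappa/m$ and the second by at most $(\kappa+\gamma_\ell)/m$.

We now use McDiarmid's inequality [10]: if a function of $m$ independent variables changes by at most $\lambda$ when one variable is changed, then it exceeds its mean by more than $\lambda\sqrt{m\ln(1/\delta)/2}$ with probability at most $\delta$. Taking $\lambda=(2\kappa+\gamma_\ell)/m$ completes the proof. $\blacksquare$

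Since $\kappa$ increases with $g$, we may replace $g$ by $s\|\mathbf X\|_2$ under (4), and by $KMs\|\mathbf X\|_2$ in the setting of Corollary 1.

## V. Examples

One family tests all three filter bounds. Let $\mathcal S$ consist of an $s$-simplex $\tau$ and its nonempty faces. Give $\tau$ the weight $1/K$ and every proper face the weight $M$, and use the transposed normalization. For $q<s$ and $b\in\mathcal S_q$, we have $d_q(\tau)=|\mathcal S_q|$, $N_s(b)=\{\tau\}$, and $e_s(b)=1/K$. By (5),
$$\mathbf B(\tau,\tau)=\alpha KMs,\qquad\mathbf B(\tau,b)=(1-\alpha)K\sqrt{M/|\mathcal S_q|}.\tag{11}$$

### A. Effect of the Weights

Equation (11) gives $\|\mathbf B\|_2\ge\alpha KMs$. Hence, for every $s$ and $\alpha$, the literal statement of [1, Theorem 1] fails for suitable positive weights. For instance, an edge of weight $1$ whose endpoints have weight $4$ gives $\|\mathbf B\|_2\ge2>s$ at $\alpha=1/2$. The step that fails in this instance is [1, Eq. (20)], whose left side equals $4$.

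Letting $\alpha\to1$ shows that no bound independent of $\alpha$ can improve on $KMs$ in Corollary 1. The case $K=M=1$ shows the same for $s$ in Theorem 1.

### B. Effect of the Trade-Off Parameter

For $K=M=1$, the norm of row $\tau$ and the Cauchy–Schwarz inequality give
$$\|\mathbf B\|_2\ge\sqrt{\alpha^2s^2+(1-\alpha)^2s}\ \ge\ \tfrac12\big(\alpha s+(1-\alpha)\sqrt{3s}\big).$$
Thus Corollary 2 determines the worst-case norm under (4) within a factor of two, for every $s$ and $\alpha$.

## VI. Conclusion

We have derived the SCN filter bound from the single identity $\mathbf B=\mathbf U^\top(\alpha\mathbf P\mathbf U+(1-\alpha)\mathbf V)$. Under the degree condition (4), the constant $s$ arises because each simplex communicates with at most $s$ other orders, and each order contributes at most one to a squared norm. The identity also gives a sharper bound under (4) when $s\ge4$, and a valid replacement for the bound when the published normalization is used with arbitrary weights. We have not determined the exact worst-case norm for a fixed $\alpha$.
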